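\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Sparse Hierarchical Solver for Planar Graphs and Grids\\ with Cost Guaranteed by the Spectrum Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual cost bound for conjugate gradients depends on the smallest eigenvalue. Multilevel solvers can be much faster, but their guarantees need information on the coefficients or on the shape of the eigenvectors. We show that on planar graphs and grids the eigenvalues suffice. We give a deterministic algebraic solver that treats every symmetric positive definite system with a planar graph in $\Ot\big(\sum_i(\lambda_{\max}/\lambda_i)^{0.69}\big)$ operations. On three-dimensional grids the exponent is $1.38$. In both cases the cost is nearly linear whenever the eigenvalues obey the Weyl lower bound of the Laplacian, whatever the eigenvectors are. The counts are in exact real arithmetic, use fast matrix multiplication, and hide a power of $\log(n\kappa/\epsilon)$, where $\kappa$ is a given bound on the condition number and $\epsilon$ is the accuracy.
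\end{abstract}

\section{Introduction}

We consider a sparse linear system
\begin{equation}\label{eq:Axb}
Ax=b,\qquad A\in\mathbb R^{n\times n},
\end{equation}
and ask what must be known about $A$ to solve it in nearly linear time. Throughout, $\omega\in(2,3]$ is an exponent for which matrices of order $m$ can be multiplied in $\cO(m^\omega)$ operations. One may take $\omega=2.81$ \cite{Str} or $\omega=2.376$ \cite{CW}.

Direct solvers use only the graph of $A$. Nested dissection costs $\cO(n^{\omega/2})$ on planar graphs and $\cO(n^{2\omega/3})$ on three-dimensional grids \cite{LRT,AY}.

Krylov methods use only the spectrum. For a symmetric positive definite (SPD) matrix, the standard bound for conjugate gradients is $\cO(\kappa^{1/2}\log(1/\epsilon))$ iterations. It improves when there are few small eigenvalues \cite{AL,SW}, and a few outlying eigenvalues can also be removed by sketching and dense algebra \cite{DMY}. For the spectrum of a discrete Laplacian, however, these bounds still exceed $n$ by a power of $n$.

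Nearly linear solvers use more information. Multigrid theory assumes that the eigenvectors with small eigenvalues are well approximated by the coarse spaces \cite{XZ}. Graph-based solvers assume diagonal dominance or its block version \cite{ST,KLPSS}. Local spectral coarse spaces can be built algebraically for least-squares matrices \cite{AJS,SAWT} and have a two-level convergence theory \cite{KSA}. The cost of a full hierarchy then depends on how many local modes are kept.

Hierarchical solvers compress well-separated interactions. For uniformly elliptic equations there are rank bounds \cite{BH} and provably fast factorizations \cite{SSO}. The algebraic solver LoRaSp \cite{PCD} has linear cost provided that the ranks it meets grow slowly.

Following \cite{BBB}, Yang, Pouransari and Darve \cite{YPD} made LoRaSp exact on selected vectors. Their analysis is phrased in terms of the spectrum: the preconditioned system is well conditioned if the solver is exact on all eigenvectors below a fixed threshold and accurate enough on the others. They point out the obstacle themselves. For the Poisson equation the number of such eigenvectors is proportional to $n$, so storing them would take quadratic memory. This leaves open whether a hierarchical solver can have a useful guarantee in terms of eigenvalues only.

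We show that it can. For an SPD matrix put
\[
\tau_\alpha=\sum_{i=1}^n(\lambda_{\max}/\lambda_i)^\alpha .
\]
The notation $\Ot$ hides a power of $\log(n\kappa/\epsilon)$, where $\kappa$ is a given upper bound on the condition number. The contributions are the following.
\begin{enumerate}
\item For every SPD matrix with a planar graph, we compute an operator $M$ with $\|I-AM\|\le\epsilon$ and apply it in $\Ot(\tau_\alpha)$ operations, for any fixed $\alpha>(\omega-1)/2$. No bound on the degrees or on the grading of the mesh is needed.
\item On grids of fixed dimension $d$, the same holds for $\alpha>(d-1)(\omega-1)/2$. Each further solve costs $\Ot(\tau_\beta)$ for any fixed $\beta>(d-1)/2$.
\item Suppose that $\lambda_i\ge c\,(i/n)^{2/d}\lambda_{\max}$, with the eigenvalues in increasing order and $c>0$ fixed. Then the total cost is $\Ot(n)$ on planar graphs ($d=2$) and on three-dimensional grids ($d=3$). Storage and further solves are $\Ot(n)$ on grids of every fixed dimension.
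\item The bounds hold for every invertible matrix on these graphs if squared singular values replace eigenvalues.
\end{enumerate}
To our knowledge, no nearly linear bound was known under a hypothesis on the spectrum of this kind. The hypothesis is global. It allows the eigenvectors with small eigenvalues to be oscillatory, or to crowd into a small part of the graph.

The proof has three parts. First, the well-separated ranks of \emph{all} clusters of width $s$ add up to no more than a constant times the number of eigenvalues below about $s^{-2}$. Second, we coarsen the equations but not the unknowns. No Schur complement is truncated, so the coarse levels inherit this bound. Third, where many modes share a cluster, the coarse matrices retain the small separators of the graph in the form of low off-diagonal ranks.

Several ideas come from earlier work. Polynomial approximation as a source of locality is due to Demko, Moss and Smith \cite{DMS}. The principle that global low modes can be replaced by block-local ones underlies L\"uscher's deflation method \cite{Lus}. Local Gram matrices and nonoverlapping coarse bases appear in \cite{AJS,SAWT}. We also use breadth-first layers as in \cite{Bak,DMW,BDDEW}, and the fast arithmetic for quasiseparable matrices of \cite{PS}.

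The results are about complexity. We count arithmetic operations, square roots and comparisons on exact real numbers, and we do not analyze rounding errors. The logarithmic factors are large. The solver differs from that of \cite{YPD}, and we make no claim about the convergence of theirs.

Section~\ref{sec:sparse} describes the graphs and Section~\ref{sec:solver} the solver. Section~\ref{sec:error} estimates its error, and Section~\ref{sec:spectral} the sizes of its coarse systems. Section~\ref{sec:cost} proves the main theorem, and Section~\ref{sec:examples} gives examples. The appendix contains the structured matrix algorithms.

\section{Sparse linear systems}\label{sec:sparse}

\subsection{Layout of a sparse matrix}

Indices $i\ne j$ are \emph{adjacent} if $a_{ij}\neq0$ or $a_{ji}\ne0$. A \emph{layout} of dimension $d\ge2$ and width $w\ge 1$ is a numbering of the unknowns together with a map $\phi:\{1,\dots,n\}\to\mathbb Z^{d-1}$ that satisfies two conditions.
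\begin{itemize}
\item[({\bf A1})] If $i$ and $j$ are adjacent, then $\|\phi(i)-\phi(j)\|_\infty\le1$.
\item[({\bf A2})] For every $t$ and $z$, at most $w$ indices $i\le t$ with $\phi(i)=z$ are adjacent to an index larger than $t$.
\end{itemize}
For $d=2$ this is essentially the layered pathwidth of \cite{BDDEW}. The dimension $d$ is always fixed. After deleting unused coordinate values, we may assume that $\phi$ takes values in $\{0,\dots,n-1\}^{d-1}$.

\begin{lemma}\label{lm:layout}
Suppose that each vertex of a graph carries between one and $\cO(1)$ unknowns, and that $A$ couples only unknowns at equal or adjacent vertices. In each of the following cases a layout can be found in $\cO(n\log n)$ time.
\begin{enumerate}
\item[(a)] The graph is a \emph{grid}: the vertices are given points of $\mathbb Z^d$, and adjacent vertices are at distance one in the maximum norm. The dimension is $d$ and the width is $\cO(1)$.
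\item[(b)] The graph is planar. The dimension is $2$ and the width is $\cO(\log n)$.
\item[(c)] The graph is an \emph{extruded mesh}: the vertices are given pairs $(v,z)$, with $v$ in a planar graph and $z\in\mathbb Z$. Along an edge, $v$ stays or moves to a neighbor, and $z$ changes by at most one. The dimension is $3$ and the width is $\cO(\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We number the unknowns of a vertex consecutively, so it suffices to treat the vertices.

(a) Sort by the last coordinate and let $\phi$ give the other coordinates. A vertex counted in ({\bf A2}) has the last coordinate of vertex $t$, or one less.

(b) We follow the construction in \cite{DMW,BDDEW}. Add edges to obtain a triangulation, take a breadth-first tree in it, and let $\phi$ be the depth. The other edges form a spanning tree of the dual graph. Root this dual tree at a leaf and list the triangles in preorder, visiting smaller subtrees first. Number the vertices in order of first appearance.

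Let vertex $t$ first appear in triangle $f$, and let $F$ be the set of triangles before $f$. Only $\cO(\log n)$ edges of the dual tree leave $F$. Suppose that $i\le t<j$ are adjacent. Since $j$ lies on no triangle of $F$, the vertex $i$ lies on a triangle outside $F$. Either $i$ is a vertex of $f$, or it also lies on a triangle of $F$. In the second case the dual path between these two triangles uses an edge leaving $F$. The fundamental cycle of that edge separates the two triangles, so it contains $i$. Each fundamental cycle has at most two vertices of each depth, which proves ({\bf A2}).

(c) Sort first by the number that (b) gives to $v$ and then by $z$, and put $\phi(v,z)=(\operatorname{depth}v,z)$. Then ({\bf A2}) follows from (b).
\end{proof}

Quasi-uniform meshes fall under (a) after rounding their coordinates.

\subsection{Normalized spectrum}

All norms are Euclidean. We assume that $A$ is invertible. Dividing $A$ by $n\max|a_{ij}|$ and replacing $\kappa$ by $n\kappa$, we may assume that
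\[
\|A\|\le1,\qquad\|A^{-1}\|\le\kappa .
\]
We use either of two definitions of the normalized spectrum:
\begin{equation}\label{eq:mu}
\mu_i=\lambda_i(A)/\|A\|\quad\text{for symmetric }A,\qquad\text{or}\qquad\mu_i=\sigma_i(A)^2/\|A\|^2\quad\text{for any }A .
\end{equation}
Let $\cN(\mu)=\#\{i:\mu_i\le\mu\}$. When all $\mu_i$ are positive, put $\tau_\alpha=\sum_i\mu_i^{-\alpha}$. Then
\begin{equation}\label{eq:markov}
n\le\tau_\alpha,\qquad\cN(\mu)\le\mu^\alpha\tau_\alpha .
\end{equation}
The algorithm does not need to know the $\mu_i$.

\section{Hierarchical solver}\label{sec:solver}

The solver has two parameters: an integer coarsening factor $h\ge2$ and a tolerance $\delta\le1/4$. We write
\[
\gamma=\kappa/\delta,\qquad\ell=\log_2(2\kappa/\delta),\qquad\nu=3^{d-1}.
\]

\subsection{Clusters and well-separated interactions}

Let $L=\lceil\log_hn\rceil$ and $s_j=h^j$ for $0\le j\le L$. Partition $\mathbb Z^{d-1}$ into the standard cubes of side $s_j$. The \emph{clusters} of level $j$ are the nonempty preimages of these cubes under $\phi$. In a planar graph, a cluster is thus a band of $s_j$ consecutive layers, however many vertices it holds. Level $L$ has a single cluster.

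Two clusters of the same level are \emph{neighbors}, written $B\sim B'$, if their cubes coincide or touch. A cluster has at most $\nu$ neighbors, including itself. Let $B^+$ be the union of the neighbors of $B$, and let $B^{++}$ be the union of their neighbors. Each index lies in at most $5^{d-1}$ of the sets $B^{++}$ of one level.

Let $E_X$ be the coordinate projection onto an index set $X$. The well-separated interaction of $B$ is
\[
G_B=(I-E_{B^+})A^{-1}E_B ,
\]
and $r_B$ denotes the number of its singular values that exceed $\delta$. These quantities are used only in the analysis.

\subsection{Factorization}

At level $j$ we have an index set $I_j\subset\{1,\dots,n\}$ of size $n_j$, and a matrix $Q_j$ with orthonormal rows indexed by $I_j$. For each cluster $B$ of level $j$, the rows indexed by $I_j\cap B$ are supported in $B$. We start from $Q_0=I$.

The system of level $j$ has the rectangular matrix $A_j=Q_jA$. Neither $Q_j$ nor $A_j$ is formed. We store the local Gram matrices
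\[
K_B=A_jE_BA_j^T ,
\]
which are supported on $I_j\cap B^+$ by ({\bf A1}).

\subsubsection*{Local problems}

On the index set $I_j\cap B^{++}$, compute
\[
H_B=\Big(I+\gamma^2\sum_{B'\sim B}K_{B'}\Big)^{-1},
\]
and let $\Theta_B$ be its principal submatrix on $I_j\cap B$. Then $0\prec\Theta_B\preceq I$. The sum in this formula equals $A_jE_{B^+}A_j^T$. Hence, for $g$ supported on $I_j\cap B$, the usual formula for regularized least squares gives
\begin{equation}\label{eq:local}
g^T\Theta_Bg=\min_x\Big\{\|g-A_jE_{B^+}x\|^2+\gamma^{-2}\|x\|^2\Big\}.
\end{equation}
The minimum is attained at
\[
x_B(g)=\gamma^2E_{B^+}A_j^TH_B\,g .
\]
So $\Theta_B$ is small on the right-hand sides that can be solved near $B$.

\subsubsection*{Compression}

We apply a \emph{threshold Cholesky} factorization to $\Theta_B$. Visit the indices in increasing order. If the current diagonal entry of the Schur complement exceeds $4\delta^2$, use the index as a pivot. Otherwise skip it. Let $R_B$ be the set of pivots.

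\begin{lemma}\label{lm:pivot}
Suppose that at most $r$ eigenvalues of $\Theta_B$ exceed $2\delta^2$. Then $|R_B|\le2\ell r$. Moreover, $\Theta_B[R_B,:]\,g=0$ implies $g^T\Theta_Bg\le4n\delta^2\|g\|^2$.
\end{lemma}

\begin{proof}
We drop the subscript $B$. For the first claim we may assume that $|R|\ge r$. The determinant of $\Theta[R,R]$ is the product of the pivots, so interlacing gives
\[
(4\delta^2)^{|R|}\le\det\Theta[R,R]\le(2\delta^2)^{|R|-r}.
\]
Hence $|R|\le r\log_2(1/(2\delta^2))\le2\ell r$.

For the second claim, let $S=\Theta-\Theta[:,R]\,\Theta[R,R]^{-1}\Theta[R,:]$. This matrix is positive semidefinite. Its diagonal entries are at most $4\delta^2$, because later pivots can only decrease a skipped entry. If $\Theta[R,:]g=0$, then $g^T\Theta g=g^TSg\le\tr(S)\|g\|^2$.
\end{proof}

Let $W_B$ be the inverse of the lower triangular Cholesky factor of $\Theta_B[R_B,:]\,\Theta_B[:,R_B]$, and put
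\[
C_B=W_B\,\Theta_B[R_B,:] .
\]
The rows of $C_B$ are orthonormal and indexed by $R_B$. They play the role of the preserved vectors of \cite{YPD}.

\subsubsection*{Coarsening}

Let $I_{j+1}=\bigcup_BR_B$, let $C_j$ be the block diagonal matrix with blocks $C_B$, and define $Q_{j+1}=C_jQ_j$. For a cluster $\hat B$ of level $j+1$,
\begin{equation}\label{eq:coarsen}
K_{\hat B}=\sum_{B\subset\hat B}C_jK_BC_j^T .
\end{equation}
This identity is exact. Each term involves only the blocks $C_{B'}$ with $B'\sim B$.

At level $L$ the set $B^+$ contains every index. Taking $x=A^{-1}Q_L^Tg$ in \eqref{eq:local} gives $\Theta_B\preceq\delta^2I$. No pivot is selected, so $I_{L+1}$ is empty.

\subsection{Solve}

We define approximate right inverses $M_j$ of $A_j$, starting from $M_{L+1}=0$. Given $f\in\mathbb R^{I_j}$, perform three steps.
\begin{enumerate}
\item Coarse solve: $x'=M_{j+1}C_jf$.
\item Residual: $\rho=f-A_jx'$ and $g=(I-C_j^TC_j)\rho$.
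\item Local correction: $M_jf=x'+\sum_Bx_B(g_B)$, where $g_B$ is the restriction of $g$ to $B$.
\end{enumerate}
The solver for \eqref{eq:Axb} is $M=M_0$.

Vectors of length $n$ are not formed on coarse levels. At level $j$ we represent a solution as
\[
x=\sum_BE_BA_j^Ty_B,\qquad y_B\text{ supported on }I_j\cap B^+ .
\]
Then $A_jx=\sum_BK_By_B$. To pass from a cluster $\hat B$ to its child $B$, restrict $C_j^Ty_{\hat B}$ to $B^+$. To add $x_B(g_B)$, add the restriction of $\gamma^2H_Bg_B$ to $y_{B'}$ for each $B'\sim B$. Thus one solve applies each stored matrix $\cO(1)$ times, and it ends with a product with each $E_BA^T$ at level $0$.

\section{Error estimate}\label{sec:error}

The vector $g$ in the second step satisfies $C_Bg_B=0$ for every $B$. Lemma~\ref{lm:pivot} and \eqref{eq:local} give
\[
\|g_B-A_jx_B(g_B)\|\le2\sqrt n\,\delta\|g_B\|,\qquad\|x_B(g_B)\|\le2\sqrt n\,\kappa\|g_B\| .
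\]
Both vectors on the left are supported in $B^{++}$. Let $u=\sum_Bx_B(g_B)$ and $c_n=2(5^{d-1}n)^{1/2}$. By the bounded overlap of these sets,
\[
\|g-A_ju\|\le c_n\delta\|g\|,\qquad\|u\|\le c_n\kappa\|g\| .
\]

Put $m_j=\|M_j\|$ and $e_j=\|I-A_jM_j\|$, so that $m_{L+1}=e_{L+1}=0$. Since $\|A_j\|\le1$, we have $\|g\|\le\|\rho\|\le(1+m_{j+1})\|f\|$. The final residual is
\[
f-A_jM_jf=C_j^TC_j\rho+(g-A_ju),\qquad\text{where}\quad C_j\rho=(I-A_{j+1}M_{j+1})C_jf .
\]
It follows that
\[
1+m_j\le(1+c_n\kappa)(1+m_{j+1}),\qquad e_j\le e_{j+1}+c_n\delta(1+m_{j+1}).
\]
Therefore $e_0\le c_n\delta\sum_{i=0}^L(1+c_n\kappa)^i$. Summing the series and using $\kappa\ge1$ proves the following theorem.

\begin{theorem}\label{thm:error}
For every invertible matrix with a layout, the factorization does not break down, and
\[
\|I-AM\|\le\delta(1+c_n\kappa)^{L+1}.
\]
\end{theorem}

From now on we fix $\epsilon\in(0,1/2)$ and choose
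\[
\delta=\epsilon(1+c_n\kappa)^{-(L+1)} .
\]
Then $\|I-AM\|\le\epsilon$ and $\ell=\cO(\log^2(n\kappa/\epsilon))$. The tolerance is very small, but the cost will depend only on its logarithm.

\section{Spectral analysis of the coarse systems}\label{sec:spectral}

We bound $n_j$ in two steps. The first shows that the compressions on finer levels cannot raise the rank met on a coarser level.

\begin{lemma}\label{lm:inherit}
For every cluster $B$ of every level, at most $r_B$ eigenvalues of $\Theta_B$ exceed $2\delta^2$.
\end{lemma}

\begin{proof}
Let $g$ be supported on $I_j\cap B$. The vector $v=Q_j^Tg$ is supported in $B$, and $\|v\|=\|g\|$. Use $x=E_{B^+}A^{-1}v$ in \eqref{eq:local}. Then $\gamma^{-1}\|x\|\le\delta\|g\|$ and
\[
g-A_jx=Q_j(v-Ax)=Q_jA\,G_Bv .
\]
Hence $g^T\Theta_Bg\le\|G_BQ_j^Tg\|^2+\delta^2\|g\|^2$. The right-hand side is at most $2\delta^2\|g\|^2$ on a subspace of codimension at most $r_B$. The min--max principle finishes the proof.
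\end{proof}

The second step bounds the sum of the ranks over a whole level. A matrix has \emph{bandwidth} $k$ if its $(i,i')$ entry vanishes whenever $\|\phi(i)-\phi(i')\|_\infty>k$.

\begin{lemma}\label{lm:count}
Let $T$ have bandwidth $s_j-1$, and suppose that $Z=I-AT$ has at most $m$ singular values above $\delta/\kappa$. Then
\[
\sum_{B\text{ of level }j}r_B\le\nu m .
\]
\end{lemma}

\begin{proof}
We have $A^{-1}=T+A^{-1}Z$ and $(I-E_{B^+})TE_B=0$. Therefore
\[
G_B=(I-E_{B^+})A^{-1}ZE_B ,
\]
and $r_B$ is at most the number of singular values of $ZE_B$ above $\delta/\kappa$.

Color the clusters with $\nu$ colors, according to the positions of their cubes modulo $3$. Within one color the sets $B^+$ are disjoint. Since $Z$ has bandwidth $s_j$, the nonzero rows of $ZE_B$ lie in $B^+$. So if $X$ is the union of the clusters of one color, then $ZE_X$ is the direct sum of the matrices $ZE_B$. Its nonzero singular values are those of the summands, with multiplicity. At most $m$ of them exceed $\delta/\kappa$, because $\sigma_i(ZE_X)\le\sigma_i(Z)$. Now sum over the colors.
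\end{proof}

We apply the lemma to a Chebyshev polynomial. Put $s=s_j$ and $\mu=(2\ell/s)^2$. If $\mu\ge1$, then $\sum_Br_B\le n=\cN(\mu)$. Otherwise let $k=\lfloor s/2\rfloor\ge s/4$. The scaled Chebyshev polynomial $\pi$ of degree $k$ for $[\mu,1]$ satisfies
\[
\pi(0)=1,\qquad\max_{[\mu,1]}|\pi|\le2e^{-2k\sqrt\mu}\le2e^{-\ell}\le\delta/\kappa .
\]
Take $Z=\pi(A/\|A\|)$ in the first case of \eqref{eq:mu}, and $Z=\pi(AA^T/\|A\|^2)$ in the second. In both cases $Z=I-AT$, where $T$ has bandwidth $2k-1\le s-1$. The singular values of $Z$ are the numbers $|\pi(\mu_i)|$, so at most $\cN(\mu)$ of them exceed $\delta/\kappa$. Lemmas~\ref{lm:pivot}, \ref{lm:inherit} and~\ref{lm:count} now give the next theorem.

\begin{theorem}\label{thm:size}
For every invertible matrix with a layout, and for $0\le j<L$,
\[
n_{j+1}\le2\nu\ell\;\cN\big(4\ell^2/s_j^2\big).
\]
\end{theorem}

Up to logarithmic factors, each level thus keeps no more equations than there are eigenvectors below its threshold. The eigenvectors themselves are never computed.

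\section{Hierarchical solver with guaranteed cost}\label{sec:cost}

Theorem~\ref{thm:size} does not say how the $n_j$ equations are distributed. A single cluster may hold most of them, and dense algebra on that cluster would be too expensive. Condition ({\bf A2}) removes this difficulty.

Every stored matrix has its rows and columns indexed by subsets of $\{1,\dots,n\}$. We extend it by zeros where needed. It has \emph{cut rank} at most $k$ if, for every $t$, both blocks $X[\le t,>t]$ and $X[>t,\le t]$ have rank at most $k$. This is the usual quasiseparable order.

\begin{lemma}\label{lm:algebra}
The cut rank is subadditive under sums and products. It does not increase under transposition, passage to a submatrix, or addition of a diagonal matrix. The inverse and the inverse Cholesky factor of an SPD matrix have no larger cut rank than the matrix itself.

Matrices of cut rank at most $k\ge1$ on a set of $m$ indices can be stored so that memory and matrix--vector products cost $\cO(mk\log n)$. In this format, each of the operations above and the threshold Cholesky factorization cost $\cO(mk^{\omega-1}\log^2n)$.
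\end{lemma}

The proof is in the appendix.

Consider a cluster $B$ of level $0$. By ({\bf A2}), the nonzeros of $AE_B$ that cross a cut lie in at most $w$ columns on one side of the diagonal, and in at most $\nu w$ rows on the other. So $AE_B$ has cut rank at most $\nu w$, and its low-rank factors can be read off from its entries. Also, $A$ has $\cO(nw)$ nonzeros. Hence the matrices $K_B$ of level $0$ have cut rank at most $w_0=2\nu w$, and all of them are formed in $\Ot(nw^{\omega-1})$ operations.

Suppose that the matrices $K_B$ of level $j$ have cut rank at most $w_j$. Lemma~\ref{lm:algebra} gives the following bounds.
\begin{center}
\begin{tabular}{c|ccccc}
matrix & $H_B,\ \Theta_B$ & $W_B$ & $C_B$ & $\bigoplus_{B'\sim B}C_{B'}$ & $C_jK_BC_j^T$\\\hline
cut rank & $\nu w_j$ & $2\nu w_j$ & $3\nu w_j$ & $3\nu^2w_j$ & $7\nu^2w_j$
\end{tabular}
\end{center}
The sum \eqref{eq:coarsen} has at most $h^{d-1}$ terms, so we may take $w_{j+1}=7\nu^2h^{d-1}w_j$. Given $\theta>0$, choose the constant $h$ so that $h^\theta\ge7\nu^2$. Then
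\begin{equation}\label{eq:wj}
w_j\le2\nu w\,s_j^{\,d-1+\theta}.
\end{equation}

Each cluster needs $\cO(1)$ matrix operations on its index set $I_j\cap B^{++}$. The sizes of these sets add up to $\cO(n_j)$, and no cut rank at level $j$ exceeds $n_j$. Therefore the factorization and one solve cost, respectively,
\begin{equation}\label{eq:cost}
\Ot\Big(nw^{\omega-1}+\sum_{j=1}^Ln_j\min(w_j,n_j)^{\omega-1}\Big)
\quad\text{and}\quad
\Ot\Big(nw+\sum_{j=1}^Ln_j\min(w_j,n_j)\Big).
\end{equation}
The second expression also bounds the memory. We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and exponents
\[
\alpha>\frac{(d-1)(\omega-1)}2,\qquad\beta>\frac{d-1}2 .
\]
Let $A$ be invertible, with a given layout of dimension $d$ and width $w$, and with a given bound $\kappa$ on its condition number. Let $\mu_i=\lambda_i/\lambda_{\max}$ if $A$ is SPD, and $\mu_i=(\sigma_i/\sigma_{\max})^2$ otherwise. For $\epsilon\in(0,1/2)$, the solver deterministically computes a linear operator $M$ with $\|I-AM\|\le\epsilon$ in
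\[
\Ot\Big(w^{\omega-1}\sum_i\mu_i^{-\alpha}\Big)
\]
operations of exact arithmetic. The operator is stored and applied at cost $\Ot\big(w\sum_i\mu_i^{-\beta}\big)$. The hidden constants and powers of $\log(n\kappa/\epsilon)$ depend only on $d,\alpha,\beta$ and $\omega$.
\end{theorem}

\begin{proof}
The accuracy follows from Theorem~\ref{thm:error}. Choose $\theta>0$ with $(d-1+\theta)(\omega-1)\le2\alpha$ and $d-1+\theta\le2\beta$, and choose $h$ as in \eqref{eq:wj}. For $j\ge1$, Theorem~\ref{thm:size} and \eqref{eq:markov} give
\[
n_j\le2\nu\ell\,(2h\ell/s_j)^{2\alpha}\,\tau_\alpha .
\]
By \eqref{eq:wj}, $w_j^{\omega-1}\le(2\nu w)^{\omega-1}s_j^{2\alpha}$. The powers of $s_j$ cancel, so $n_jw_j^{\omega-1}=\Ot(w^{\omega-1}\tau_\alpha)$. The same argument with $\beta$ gives $n_jw_j=\Ot(w\tau_\beta)$. Insert these bounds in \eqref{eq:cost}, and use $L=\cO(\log n)$ and $n\le\min(\tau_\alpha,\tau_\beta)$.
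\end{proof}

For the graphs of Lemma~\ref{lm:layout}, the factors involving $w$ are absorbed in $\Ot$. Replacing $\epsilon$ by $\epsilon/\kappa$ turns the residual bound into a bound on the relative error of the solution.

\section{Examples}\label{sec:examples}

\begin{example}[All SPD matrices on planar graphs and three-dimensional grids]
Take $\omega=2.376$ and $\beta=\alpha$. One system is then solved at cost
\[
\Ot(\tau_{0.69})\ \text{ on a planar graph},\qquad\Ot(\tau_{1.38})\ \text{ on a three-dimensional grid or extruded mesh}.
\]
The standard cost per unknown of conjugate gradients is the \emph{maximum} of $\mu_i^{-1/2}$. On planar graphs it is replaced here by the \emph{average} of $\mu_i^{-0.69}$. Strassen's algorithm already permits $\alpha=1$, which gives the planar bound $\Ot(\lambda_{\max}\tr A^{-1})$.
\end{example}

\begin{example}[Weyl's law]
Order the $\mu_i$ increasingly and suppose that, for a fixed $c>0$,
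\begin{equation}\label{eq:weyl}
\mu_i\ge c\,(i/n)^{2/d},\qquad1\le i\le n .
\end{equation}
Then the condition number is polynomial in $n$, and $\tau_\alpha=\cO(n)$ for every $\alpha<d/2$. Assume that the width is polylogarithmic.

Memory and solves cost $\Ot(n)$ in every dimension, since $(d-1)/2<d/2$. The factorization costs $\Ot(n)$ when $(d-1)(\omega-1)<d$. This requires $\omega<3$ for $d=2$ and $\omega<5/2$ for $d=3$, and both are available \cite{Str,CW}. For $d=4$ it requires $\omega<7/3$, which would follow from the bound $9/4$ in the recent preprint \cite{OAI}. With classical multiplication and $d=2$, the cost is $\Ot(n^{1+\theta})$ for any fixed $\theta>0$.

For $d=2$ and $d=3$ there is room to spare. The cost remains nearly linear if $2/d$ in \eqref{eq:weyl} is replaced by $1.44$ or by $0.72$, respectively.
\end{example}

\begin{example}[Outliers of either sign]
Let $A$ be symmetric and invertible, with a layout of dimension $d\in\{2,3\}$ and polylogarithmic width. Suppose that $\cN(\mu)\le m+Cn\mu^{d/2}$ for all $\mu>0$, with $C$ fixed. The $m$ exceptional eigenvalues may be negative or very close to zero.

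Theorem~\ref{thm:size} gives $n_j=\Ot(m+ns_j^{-d})$. Choose $\theta$ with $(d-1+\theta)(\omega-1)\le d$. If $m\le ns_j^{-d}$, the $j$th term of the factorization cost \eqref{eq:cost} is $\Ot(n)$. Otherwise it is $\Ot(m^\omega)$. The total is $\Ot(n+m^\omega)$, so $n^{1/\omega}$ such eigenvalues do not affect the bound.
\end{example}

\begin{example}[Random coefficients]
One benchmark of \cite{YPD} uses coefficients that are uniform on $[0,1]$. We consider its analogue for systems.

Let $A^0=\sum_eA_e$ be assembled from positive semidefinite element matrices on a planar triangulation, with $\cO(1)$ unknowns per vertex. Suppose that $\|A^0\|=1$ and that $A^0$ satisfies \eqref{eq:weyl} with $d=2$. Clamped plane elasticity, with fixed Lam\'e constants and linear elements on a quasi-uniform mesh of a fixed domain, is an instance.

Let $A=\sum_ea_eA_e$ with $0<a_e\le1$. For $x=A^{-1}f$ and $y=(A^0)^{-1}f$, the Cauchy--Schwarz inequality gives
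\[
f^TA^{-1}f=\sum_ey^TA_ex\le\Big(\sum_ea_e^{-1}y^TA_ey\Big)^{1/2}\big(f^TA^{-1}f\big)^{1/2}.
\]
Summing the resulting bounds over the coordinate vectors $f$ gives
\[
\tr A^{-1}\le\sum_ea_e^{-1}t_e,\qquad t_e=\tr\big((A^0)^{-1}A_e(A^0)^{-1}\big),\qquad\sum_et_e=\tr(A^0)^{-1}=\cO(n\log n).
\]
Now let each $a_e$ be uniform on $[0,1]$. With probability $1-\cO(1/n)$, every $a_e$ is at least $n^{-2}$. The expectation of $a_e^{-1}$, restricted to that event, is at most $2\ln n$. By Markov's inequality, $\tr A^{-1}\le n\log^3n$ with probability $1-\cO(1/\log n)$.

On this event the system is solved in $\Ot(n)$ operations. For independent coefficients the contrast is of order $n$, and $A$ need not be diagonally dominant.
\end{example}

\section{Conclusion}

On planar graphs and grids, the cost of solving a sparse system in exact arithmetic can be bounded by an average over its spectrum. In two and three dimensions, a Weyl lower bound is enough for nearly linear cost. The large number of small eigenvalues noted in \cite{YPD} is therefore not an obstacle: they can be handled by coarse systems of comparable size that keep the separator structure of the graph.

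We do not know whether the exponents in Theorem~\ref{thm:main} are optimal. It also remains open whether the three-dimensional result holds without fast matrix multiplication, and whether a variant of the solver is stable in fixed precision.

\appendix
\section{Detailed algorithms}

We prove Lemma~\ref{lm:algebra}. The format and the recursions for products and inverses are standard \cite{PS}. We give them because our index sets vary and because pivots may be skipped.

\subsubsection*{Cut ranks}
Partition the matrices at a cut. The statements on sums, transposes, submatrices and diagonals are immediate. For products, $(XY)_{21}=X_{21}Y_{11}+X_{22}Y_{21}$, and similarly for the other block. If $X$ is SPD and $W$ is its inverse Cholesky factor, then
\[
(X^{-1})_{21}=-(X^{-1})_{22}X_{21}X_{11}^{-1},\qquad W_{21}=-W_{22}X_{21}X_{11}^{-1}.
\]

\subsubsection*{Format}
Bisect $\{1,\dots,n\}$ recursively. This gives one tree of depth $\cO(\log n)$ for all matrices. Store the diagonal and, at each node, the two off-diagonal blocks as factorizations $UV^T$ of minimal rank. Only indices in the current set of size $m$ are stored.

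At a node with $a$ of these indices, the factors have at most $\min(a,k)$ columns. This gives the bounds for memory and for matrix--vector products.

The dense operations at such a node are products and rank factorizations whose dimensions are at most $a$, $\cO(k)$ and $\cO(\min(a,k))$. Each costs $\cO(ak^{\omega-1})$, by blocking and by the fast rank factorization of \cite{IMH}. In particular, a factorization $UV^T$ with $\cO(k)$ columns is reduced to minimal rank at this cost. The values of $a$ add up to at most $m$ on each level of the tree. Therefore each of the following costs $\cO(mk^{\omega-1}\log n)$:
\begin{itemize}
\item multiplying a stored matrix by a dense matrix with $k$ columns;
\item adding two stored matrices, or adding a term $UV^T$ with $k$ columns;
\item passing to a submatrix.
\end{itemize}

\subsubsection*{Products}
Split at the root. The off-diagonal blocks of $XY$ are obtained from products with the factors of $X_{12},X_{21},Y_{12}$ and $Y_{21}$. The diagonal block $X_{11}Y_{11}+X_{12}Y_{21}$ needs one recursive product and one low-rank update, and so does the other diagonal block. All intermediate cut ranks are $\cO(k)$. The total cost is $\cO(mk^{\omega-1}\log^2n)$.

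\subsubsection*{Threshold Cholesky factorization}
Given an SPD matrix $X$, we compute the pivot set $R$ and the inverse Cholesky factor $W$ of $X[R,R]$. For a single index this takes one comparison and at most one square root and one division. Otherwise write $X_{21}=UV^T$ and proceed as follows.
\begin{enumerate}
\item Apply the algorithm to $X_{11}$, obtaining $R_1$ and $W_1$.
\item Compute $Y=W_1V[R_1,:]$ and the Schur complement $S=X_{22}-U(Y^TY)U^T$.
\item Apply the algorithm to $S$, obtaining $R_2$ and $W_2$.
\item Return $R=R_1\cup R_2$ and
\[
W=\begin{pmatrix}W_1&0\\-W_2\,U[R_2,:]\,Y^TW_1&W_2\end{pmatrix}.
\]
\end{enumerate}
This selects the same pivots as the sequential rule. For every cut $t$ in the second half, the columns of $S[>t,\le t]$ lie in the column space of $X[>t,\le t]$. So $S$ has cut rank at most $k$, and the recursion costs $\cO(mk^{\omega-1}\log^2n)$.

With threshold zero every index is a pivot. We then obtain the inverse Cholesky factor $W$ of $X$, and $X^{-1}=W^TW$ takes one more product. \qed

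\end{document}
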